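\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Propose}{\textsc{Propose}}
\newcommand{\First}{\textsc{First}}

\title{Fast simulation of the kernel-based permutation test of independence, with applications to small significance levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permutation test based on the Hilbert--Schmidt Independence Criterion (HSIC) controls its level for every kernel and every type of data. With $n$ observations and $m$ random permutations, however, it takes $\calO(mn^2)$ operations. Its decision at level $\alpha$ depends only on the first $h\approx\alpha m$ permutations whose statistic reaches the observed value. We show that, given the Gram matrices, these permutations and their positions can be generated to within total variation distance $\delta$ in an expected number of arithmetic operations of order $hn^2+m$, times a fixed power of $\log(nm/\delta)$. Nothing is assumed about the data or the kernels. For bounded $h$, a test at a level of order $n^{-2}$ therefore costs no more than one evaluation of the statistic, up to logarithmic factors. For statistics with $d$ indices, $n^2$ is replaced by $n^d$. The main tool is an inequality on how an arbitrary rare set of permutations is spread over the cosets of a random abelian subgroup. It also gives, for linear statistics such as Pearson's correlation, permutation $p$-values down to any fixed power of $1/n$ with fixed relative accuracy in nearly linear time. The logarithmic factors in these bounds are large.
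\end{abstract}

\section{Introduction}

Kernel methods make it possible to test the independence of vectors, curves and other complicated objects with a single statistic. Such tests are often run in large numbers. In a genome-wide study, for example, the correction for multiplicity leads to levels such as $5\times10^{-8}$. The null distribution is then needed far out in its tail, where approximations are least reliable and resampling is most expensive.

The problem can be stated as follows. We observe i.i.d.\ pairs $(x_i,y_i)$, $i=1,\ldots,n$, with joint law $P_{xy}$ and marginal laws $P_x$ and $P_y$, and we test
\[
H_0:P_{xy}=P_xP_y\quad\mbox{against}\quad H_1:P_{xy}\ne P_xP_y .
\]
\citet{gretton} based a test on the Hilbert--Schmidt Independence Criterion (HSIC). When it is calibrated with $m$ random permutations, the test is valid for every $n$, but it costs $\calO(mn^2)$ operations, and it cannot reject at level $\alpha$ unless $m+1\ge1/\alpha$. To avoid this cost, \citet{zhangzhu} matched three cumulants of an HSIC statistic to those of a shifted and scaled chi-squared variable. Their test takes $\calO(n^3)$ operations and performs well in their experiments with multivariate, high-dimensional and functional data, although they find it somewhat liberal in small samples and ask for better level accuracy. This raises the question of how much it must cost to obtain the answer of the permutation test itself.

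Most existing remedies change either the reference distribution or the test. \citet{edelmann} proves that a spectral approximation is asymptotically valid at fixed levels, and reports that moment matching can be inaccurate at small levels. \citet{shekhar} and \citet{laumann} modify the statistic so that its null limit is normal. \citet{koning} restrict the permutations to a subgroup. \citet{cheap} permute $s$ bins of observations and tabulate the interactions between bins. This gives an exact test with cost $\calO(n^2+ms^2)$ and minimax optimal separation rates, but its reference distribution is that of the binned permutations.

Other methods keep the permutation $p$-value as their target. The sequential rule of \citet{besag} stops as soon as $h$ permuted statistics have reached the observed one. It saves time when the $p$-value is large, but it pays the full $mn^2$ when the $p$-value is very small. \citet{golikov} estimate small two-sample $p$-values by multilevel splitting. The work closest to ours is that of \citet{droz}. He evaluates a linear statistic at all $n$ cyclic shifts of a random ordering by the fast Fourier transform (FFT), and shows with characters of the symmetric group that these shifts are nearly uncorrelated. He suggests the same device for distance correlation and leaves its analysis open. There it would deliver $n$ permutations for every $\calO(n^2\log n)$ operations, so the total cost would still be of order $mn\log n$.

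In this paper we show that, up to logarithmic factors, the price $n^2$ has to be paid only for those permutations that reach the observed statistic. There are three contributions. First, we prove an inequality for the density of an arbitrary set of permutations in the cosets of a random group of blockwise cyclic shifts (Theorem~\ref{coset.thm}). It applies to events so rare that a variance bound for this density is useless. Second, we use it to simulate the ordinary permutation test, stopped at its $h$th exceedance, to within total variation distance $\delta$ in expected time $(hn^2+m)\log^{\calO(1)}(nm/\delta)$ (Theorem~\ref{sim.thm}). This holds for each data set separately, so the size and the power against every alternative are reproduced to within $\delta$. The saving is a factor of order $\min(n^2,1/\alpha)$, up to logarithms, and so it concerns small levels. Third, for linear statistics we remove the dependence on $m$: $p$-values down to any fixed power of $1/n$ can be estimated with fixed relative accuracy in nearly linear time (Theorem~\ref{lin.thm}).

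Section~\ref{main.sec} contains the main results. Section~\ref{app.sec} treats statistics other than HSIC, and Section~\ref{con.sec} discusses the limitations. The proofs are in the Appendix.

\section{Main results}\label{main.sec}

\subsection{Test statistic}

Write $[n]=\{1,\ldots,n\}$ with $n\ge3$, and let $S_n$ be the group of permutations of $[n]$. The \emph{measure} of a set of permutations is its probability under the uniform law. Fix an integer $d\ge1$. For real arrays $A$ and $B$ indexed by $[n]^d$, put
\begin{equation}\label{stat.eq}
T(\pi)=\sum_{i_1,\ldots,i_d=1}^nA_{i_1\cdots i_d}\,B_{\pi(i_1)\cdots\pi(i_d)},\qquad\pi\in S_n .
\end{equation}
For HSIC we have $d=2$, and $A$ and $B$ are the centered Gram matrices of the $x_i$ and the $y_i$. Up to a constant factor, $T(\pi)$ is then the statistic of the sample $(x_i,y_{\pi(i)})$. This is true for the centering of \citet{gretton} and for that of \citet{zhangzhu}, and the kernel widths may be symmetric functions of the marginal samples.

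Given a threshold $T_0$, which for testing is the observed value $T(\mathrm{id})$, let
\[
\calE=\{\pi\in S_n:T(\pi)\ge T_0\},\qquad p=|\calE|/n! .
\]
The ordinary permutation test draws independent uniform permutations $\pi_1,\ldots,\pi_m$. Call $i$ an \emph{exceedance} if $\pi_i\in\calE$. For $1\le h\le m$, the \emph{record} $R_{m,h}$ is the list of the pairs $(i,\pi_i)$ for the first $h$ exceedances, or for all of them if there are fewer than $h$. With $h=\lfloor\alpha(m+1)\rfloor$, the test rejects at level $\alpha$ exactly when the record has fewer than $h$ entries. The sequential $p$-value of \citet{besag} is also a function of the record. Our aim is to generate the record without generating the other permutations.

Throughout, $A$ and $B$ are given. An arithmetic operation, a comparison, a table look-up and the drawing of a uniform random integer each have unit cost. Implied constants depend only on $d$ unless stated otherwise.

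\subsection{Rare events under block shifts}

Let $q\le n$ be an odd prime and put $r=\lfloor n/q\rfloor$. Arrange $[n]$ in a uniformly random order, and cut the list into a block $U_0$ of size $n-rq<q$ and blocks $U_1,\ldots,U_r$ of size $q$. For $s\in\Z_q^r$, let $\gamma_s\in S_n$ fix the points of $U_0$ and rotate each $U_u$, $u\ge1$, by $s_u$ places. Then $\gamma_s\gamma_{s'}=\gamma_{s+s'}$, so these \emph{block shifts} form a random abelian subgroup of $S_n$. The statistic is cheap to evaluate on any of its cosets.

\begin{lem}\label{table.lem}
Given $\pi$ and the blocks, one can prepare tables in $\calO(n^d\log n)$ operations from which $T(\pi\gamma_s)$ is obtained, for any $s$, in $\calO(r^d)$ operations.
\end{lem}

Lemma~\ref{table.lem} combines the FFT of \citet{droz} with tables of the kind used by \citet{cheap}. We shall take $r$ to be a power of a logarithm. The difficulty is that the members of a coset are strongly dependent, so exceedances can arrive in large clumps. We need to control the density
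\[
\rho(\pi)=q^{-r}\,\#\{s\in\Z_q^r:\pi\gamma_s\in\calE\},
\]
which depends on the random blocks as well as on $\pi$.

Two lemmas are used for this. For $\calF\subset S_n$ and $U\subset[n]$, let $f_U(\pi)$ be the proportion of the permutations agreeing with $\pi$ on $U$ that belong to $\calF$. Revealing one value of $\pi$ can multiply this proportion by $n$. The first lemma shows that, when a small random fraction of the values is revealed, a gain appreciably larger than $n^j$ needs $j+1$ unlikely events.

\begin{lem}\label{expose.lem}
Let $\calF\subset S_n$ have measure $f\ge e^{-\ell}$. Let $\pi$ be uniform on $\calF$, and let $U$ be an independent, uniformly random subset of $[n]$ of size $w\le n/2$. Then, for every integer $j\ge0$,
\[
\Pr\{f_U(\pi)>7^{j+1}n^jf\}\le(4w\ell/n)^{j+1}.
\]
\end{lem}

The second lemma shows that multiplication by a random permutation with long cycles cannot move one set into another much more often than independence would.

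\begin{lem}\label{mix.lem}
Let $q$ be an odd prime, let $N=aq$ with $a\ge1$, and let $k\ge2$ be an integer with $4k^2\le q$. Let $\pi$ be uniform on $S_N$, and let $\gamma$ be independent of $\pi$ and uniform among the permutations with $a$ cycles of length $q$. Then, for all $\calF,\calE\subset S_N$ with measures $f$ and $p$,
\[
\Pr(\pi\in\calF,\ \pi\gamma\in\calE)\le12kfp+3\sqrt N\,2^{-k/2}.
\]
\end{lem}

\begin{thm}\label{coset.thm}
For every integer $d\ge1$ there is a constant $C=C(d)\ge3$ with the following property. Let $\ell\ge\log n$, let $q$ be a prime with $C\ell^2\le q\le n$, and let $r=\lfloor n/q\rfloor$. Let $\calE\subset S_n$ be any set, of measure $p$, and let $\calF\subset S_n$ be any set of measure at least $e^{-\ell}$. If $\pi$ is uniform on $S_n$ and independent of the blocks, then for all $x>0$,
\begin{equation}\label{coset.eq}
\Pr\{\rho(\pi)>x\mid\pi\in\calF\}\le\frac{C\ell^d}{r}+\frac{Cr^{2d}\,(p+n^{-d})}{x}.
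\end{equation}
\end{thm}

The theorem does not involve the statistic, and $d$ is a free parameter in it. Taking $\calF=\calE$ shows that most exceedances lie in cosets whose density is not much above $p+n^{-d}$. Because $\calF$ is arbitrary, a similar statement holds for the random coset through each individual permutation, outside a set of measure $e^{-\ell}$. This is what will allow a very small simulation error at logarithmic cost.

\begin{rem}
Theorem~\ref{coset.thm} cannot be deduced from the variance of $\rho$. Let $\calE=\{\pi:\pi(1)=1,\pi(2)=2\}$, so that $p$ is of order $n^{-2}$. With probability of order $1/(rq)$, the points $1$ and $2$ share a block and a random shift leaves that block in place. Hence $\E\rho^2$ is at least of order $p/n$, which is $n$ times $p^2$. The first term in (\ref{coset.eq}) discards configurations of this kind.
\end{rem}

\begin{rem}
Lemma~\ref{expose.lem} rests on the permanent inequality of \citet{cll}, used in its entropy form as in \citet{cce}, and on the familiar device of exposing a random set in several rounds. The role of restrictions in the expansion of small subsets of $S_n$ is also the theme of \citet{fklm}. Lemma~\ref{mix.lem} uses the character bound of \citet{fomin}, as \citet{droz} does. Its exponentially small error comes from comparing $\gamma$ with a random permutation having no short cycles, in the way that sieve methods compare primes with integers having no small factors.
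\end{rem}

\subsection{Simulation of the permutation test}\label{sim.sec}

Let $0<\delta<1$, take $C$ from Theorem~\ref{coset.thm}, and put
\[
\ell=3\log(nm/\delta),\qquad r_0=\lceil8C\ell^d\rceil,\qquad J=\lceil2\ell\rceil .
\]
If $n<2Cr_0\ell^2$, we run the ordinary test. Otherwise Bertrand's postulate gives a prime $q$ between $n/(2r_0)$ and $n/r_0$. Then $q\ge C\ell^2$ and $r_0\le r\le2r_0$, and we put
\[
\Lambda=128\,CJr^{2d}.
\]
To draw a number of \emph{companions} of a permutation $\pi$ means to draw fresh blocks once, and then to take that many permutations $\pi\gamma_s$ with independent uniform $s\in\Z_q^r$. Companions are stored as vectors $s$, counted with multiplicity, and tested for membership of $\calE$ by Lemma~\ref{table.lem}. The simulator has three parts.

\begin{description}
\item[$\Propose(M)$.] Put $b=MJ$. Draw a uniform permutation and $b$ companions of it. Return nothing unless exactly one of the companions lies in $\calE$. If exactly one does, call it $\pi$, draw $I$ uniformly from $\{0,\ldots,J-1\}$, and draw $I$ independent lists of $b-1$ companions of $\pi$. Return $\pi$ if every one of these lists meets $\calE$ (in particular if $I=0$), and return nothing otherwise.

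\item[$\First(M)$.] If $M=0$, return nothing. Otherwise call $\Propose(M)$, and return nothing if it does. If it returns $\pi$, draw $I$ uniformly from $[M]$ and call $\First(I-1)$. Return $(I,\pi)$ if that call returns nothing, and return nothing otherwise.

\item[Main loop.] Let $i$ be the number of permutations accounted for, and let $v$ be the number since the last exceedance. Both start at zero. While $i<m$ and the record has fewer than $h$ entries, put
\begin{equation}\label{step.eq}
M=\min\{\lfloor v/(\Lambda\ell)\rfloor,\ \lfloor n^d/\Lambda\rfloor,\ m-i\}.
\end{equation}
If $M=0$, draw one uniform permutation, evaluate (\ref{stat.eq}) directly, and update $i$, $v$ and the record. If $M\ge1$, call $\First(M)$. When it returns nothing, add $M$ to $i$ and to $v$. When it returns $(I,\pi)$, record $(i+I,\pi)$, add $I$ to $i$, and reset $v$ to zero.
\end{description}

The extra lists in $\Propose$ compensate for the fact that some exceedances appear alone more often than others. Corrections of this kind go back to the coverage algorithms of \citet{klm}. The recursion in $\First$, which resembles the exponential generator of \citet{neumann}, turns a proposal into the first exceedance among $M$ independent permutations. The rule (\ref{step.eq}) takes long steps only after a long run without exceedances, so $p$ need not be known.

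\begin{thm}\label{sim.thm}
Fix $d\ge1$. For all real arrays $A$ and $B$, all thresholds $T_0$, all $1\le h\le m$ and all $0<\delta<1$, the law of the output of the simulator is within total variation distance $\delta$ of the law of $R_{m,h}$. The expected number of operations is
\[
\calO\big\{(hn^d+m)\log^{c}(nm/\delta)\big\},\qquad c=2d^2+6 .
\]
\end{thm}

\subsection{Size and power}

Under $H_0$, the record has fewer than $h$ entries with probability at most $h/(m+1)$ \citep{dwass,hemerik}. Theorem~\ref{sim.thm} holds conditionally on the data, so averaging over the data gives the following result.

\begin{cor}\label{power.cor}
Let $T$ be an HSIC statistic with arbitrary kernels and let $T_0=T(\mathrm{id})$. Reject $H_0$ when the simulated record has fewer than $h$ entries. For every $n\ge3$, this test has size at most $h/(m+1)+\delta$. Under every $P_{xy}$, its rejection probability differs by at most $\delta$ from that of the ordinary permutation test with the same $m$ and $h$. Given the Gram matrices, its expected cost is $\calO\{(hn^2+m)\log^{14}(nm/\delta)\}$.
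\end{cor}

For example, fix $h$ and take $m=\lceil h/\alpha\rceil$ and $\delta=(m+1)^{-2}$. The size is then at most $h/m\le\alpha$. The cost is $n^2+1/\alpha$ up to logarithmic factors, against $n^2/\alpha$ for the ordinary test.

\begin{rem}\label{lower.rem}
The term $n^2$ is necessary. Let $n\ge4$ be even, and let $A_{ij}=B_{ij}$ be one if $i$ and $j$ lie in the same half of $[n]$, and zero otherwise. With $T_0=T(\mathrm{id})$ we have $p=2/\binom n{n/2}$. Raising one symmetric pair of zero entries of $A$ to $n^2$ leaves $T_0$ unchanged and makes $p\ge1/3$. For large $n$ and $12h\le m\le2^{n/2}$, this changes the rejection probability from nearly one to less than $1/3$. The pair can be in any of $n^2/4$ places, so a simulator with $\delta\le1/10$ must read a constant fraction of the entries on average. Adding a multiple of the identity to $A$ makes all these matrices positive semidefinite without changing $\calE$. Thus, for bounded $h$ and $12h\le m\le n^2$, the cost in Corollary~\ref{power.cor} is optimal up to logarithmic factors among methods that work from the Gram matrices.
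\end{rem}

\section{Applications to other statistics}\label{app.sec}

\subsection{Quadratic and higher-order statistics}

With $d=2$, Theorem~\ref{sim.thm} covers distance covariance \citep{szekely} and the statistic of \citet{mantel}. When the $y_i$ are group labels, it covers the kernel and energy two-sample statistics. With $d=3$ it covers the projection covariance of \citet{zhu}. The set $\calE$ in Theorem~\ref{coset.thm} is arbitrary, so the simulator also applies to the maximum of several statistics of the form (\ref{stat.eq}), for instance over a grid of kernel widths. The cost is then multiplied by the number of statistics.

For $d=2$ and general thresholds, the term $m$ cannot be replaced by a power of $\log m$ unless the clique problem has a randomized polynomial-time algorithm in the same model of computation. To see this, let $B$ be the adjacency matrix of a graph, let $A_{ij}$ indicate that $i,j\le k$, and let $T_0=k(k-1)$. Then $p\ge n^{-k}$ if the graph has a clique of size $k$, and $p=0$ otherwise. The record with $h=1$ and $m=2n^k$ distinguishes the two cases.

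\subsection{Linear statistics}

For $d=1$ there is no such obstacle. On a coset, $T$ is a sum of $r$ independent variables, and its tail probability can be approximated without sampling by the rounding method used for counting knapsack solutions \citep{gopalan}. Theorem~\ref{coset.thm}, applied with a large value of its free parameter, shows that a few cosets are enough.

\begin{thm}\label{lin.thm}
For every integer $k\ge1$ there are a constant $c_k$ and a randomized algorithm with the following property. For every statistic $T(\pi)=\sum_iA_iB_{\pi(i)}$, every threshold $T_0$ and every $0<\varepsilon<1/2$, the algorithm uses at most $c_k\,n(\varepsilon^{-1}\log n)^{c_k}$ operations and returns $\hat p$ with
\[
\E|\hat p-p|\le\varepsilon\max(p,n^{-k}).
\]
\end{thm}

This applies to the correlations of Pearson and Spearman. By adding two tail probabilities, it also applies to the squared sample covariance, which is HSIC with linear kernels on the real line. For fixed $\varepsilon$, the bound of \citet{droz} for the same task is $\calO(n^k\log n)$.

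\section{Concluding remarks}\label{con.sec}

The cost $mn^2$ has been the main reason for replacing the HSIC permutation test by an approximation. We have shown that the law of the test can be reproduced on every data set, to any prescribed accuracy, at a cost of $hn^2+m$ up to logarithmic factors.

The result is a worst-case complexity bound, and no numerical experiments are reported. The constants and logarithmic factors given by the proofs are too large for the procedure, tuned as in Section~\ref{sim.sec}, to compete at ordinary sample sizes. It would be useful to know how few blocks suffice for typical Gram matrices. We also leave open whether the factor $h$ can be removed from the first term, and whether the linear dependence on $m$ is best possible for $d=2$ when $m$ is much larger than $n^2$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

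\begin{proof}[Proof of Lemma~\ref{table.lem}]
Let $\sigma(u,x)$ be the point in position $x\in\Z_q$ of the block $U_u$. Some positions of $U_0$ are empty, and array entries involving them are read as zero. For $\mathbf u\in\{0,\ldots,r\}^d$ and $z\in\Z_q^d$, put
\[
\Phi_{\mathbf u}(z)=\sum_{x\in\Z_q^d}A_{\sigma(u_1,x_1)\cdots\sigma(u_d,x_d)}\,B_{\pi\sigma(u_1,x_1+z_1)\cdots\pi\sigma(u_d,x_d+z_d)} .
\]
Grouping the terms of (\ref{stat.eq}) by the blocks of their indices gives, with $s_0=0$,
\begin{equation}\label{table.eq}
T(\pi\gamma_s)=\sum_{\mathbf u}\Phi_{\mathbf u}(s_{u_1},\ldots,s_{u_d}).
\end{equation}
This sum has $(r+1)^d$ terms. Each $\Phi_{\mathbf u}$ is a cyclic cross-correlation on $\Z_q^d$. Padding to a power of two, applying the FFT and reducing the indices modulo $q$ computes it in $\calO(q^d\log q)$ operations. Since $(r+1)q\le2n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{expose.lem}]
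We use the following inequality of \citet{cll}. If $\tau$ is uniform on $S_N$ and $\varphi_1,\ldots,\varphi_N$ are nonnegative functions on $[N]$, then
\begin{equation}\label{cll.eq}
\E\prod_{i=1}^N\varphi_i(\tau(i))\le\prod_{i=1}^N\Big\{N^{-1}\sum_{y=1}^N\varphi_i(y)^2\Big\}^{1/2}.
\end{equation}

Let $i_1,\ldots,i_n$ be a uniformly random ordering of $[n]$, independent of $\pi$, and take $U=\{i_1,\ldots,i_w\}$. Let $\calH_t$ be the $\sigma$-field generated by the pairs $(i_a,\pi(i_a))$, $a\le t$, and put $f_t=f_{\{i_1,\ldots,i_t\}}(\pi)$. Thus $f_0=f$ and $0<f_t\le1$.

Fix $t<w$ and write $N=n-t\ge n/2$. Given $\calH_t$, the rest of $\pi$ is uniform on a family of bijections between two sets of size $N$, and this family has relative measure $f_t$. For an unrevealed index $i$ and an unused value $y$, put $g_i(y)=N\Pr\{\pi(i)=y\mid\calH_t\}$. Counting completions gives $f_{t+1}/f_t=g_{i_{t+1}}(\pi(i_{t+1}))$. Consequently
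\begin{equation}\label{jump.eq}
f_{t+1}\le nf_t,\qquad\E(f_t/f_{t+1}\mid\calH_t)\le1 .
\end{equation}
With $\varphi_i=g_i^{1/2}$, the right side of (\ref{cll.eq}) equals one. Restricting its left side to the family above gives $f_t\E\{\prod_ig_i(\pi(i))^{1/2}\mid\calH_t\}\le1$. By Jensen's inequality,
\[
\sum_i\E\{\log g_i(\pi(i))\mid\calH_t\}\le2\log(1/f_t).
\]
Each summand is a Kullback--Leibler divergence and so is nonnegative. The index $i_{t+1}$ is uniform among the $N$ unrevealed ones, and hence
\begin{equation}\label{drift.eq}
0\le\E\{\log(f_{t+1}/f_t)\mid\calH_t\}\le4n^{-1}\log(1/f_t).
\end{equation}

Put $t_0=0$, and let $t_{a+1}$ be the first $t$ with $t_a<t\le w$ and $f_t\ge7f_{t_a}$, or $\infty$ if there is none. Suppose that $t_a\le w$, and condition on $\calH_{t_a}$. We have $f_{t_a}\ge f$, so the left inequality in (\ref{drift.eq}) gives $\E\log(1/f_t)\le\ell$ for $t_a\le t\le w$. Let $Z=f_{\min(t_{a+1},w)}/f_{t_a}$. Optional stopping in (\ref{drift.eq}) and (\ref{jump.eq}) gives $\E\log Z\le4w\ell/n$ and $\E Z^{-1}\le1$. The function $\log z+z^{-1}-1$ is nonnegative for $z>0$ and exceeds one for $z\ge7$. Therefore
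\[
\Pr(t_{a+1}\le w\mid\calH_{t_a})=\Pr(Z\ge7\mid\calH_{t_a})\le4w\ell/n .
\]
By induction, $\Pr(t_{j+1}\le w)\le(4w\ell/n)^{j+1}$.

Finally, (\ref{jump.eq}) gives $f_{t_{a+1}}\le7nf_{t_a}$ whenever $t_{a+1}\le w$. If $t_{j+1}=\infty$, let $a\le j$ be the last index with $t_a\le w$. Then $f_U(\pi)=f_w<7f_{t_a}\le7(7n)^jf$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{mix.lem}]
Call a cycle \emph{short} if its length is at most $k$. Let $\calD$ be the set of even permutations in $S_N$ with no short cycle. Since $q$ is odd and $q>k$, we have $\gamma\in\calD$.

We first show that $\calD$ has measure at least $1/(12k)$. Let $x_j$ be the probability that a uniform element of $S_j$ has no short cycle, so that $x_0=1$ and $x_1=\cdots=x_k=0$. The length of the cycle through a given point is uniform, which gives $jx_j=\sum_{i=0}^{j-k-1}x_i$ for $j>k$. By induction, $x_j\ge1/(2k+1)$ for all $j>k$.

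Let $y_j$ be defined like $x_j$, but with each permutation weighted by $-1$ to the power of its number of cycles. By the exponential formula, $Y(z)=\sum_jy_jz^j=\exp(-\sum_{i>k}z^i/i)$, and so
\[
Y'(z)=-\frac{z^kY(z)}{1-z}=-z^k\exp\Big(\sum_{i\le k}z^i/i\Big).
\]
The coefficients of the last exponential are the probabilities that all cycles are short. Thus $|y_N|\le1/N\le1/(4k+2)$. The measure of $\calD$ is at least $(x_N-|y_N|)/2\ge1/(8k+4)\ge1/(12k)$, as claimed. If $\gamma'$ is uniform on $\calD$ and independent of $\pi$, it follows that
\begin{equation}\label{dense.eq}
\Pr(\pi\in\calF,\ \pi\gamma'\in\calE)\le12kfp .
\end{equation}

We now compare $\gamma$ with $\gamma'$, using standard facts about the irreducible characters $\chi_\lambda$ of $S_N$ \citep{sagan}. Write $d_\lambda$ for the degree of $\chi_\lambda$ and $\lambda'$ for the conjugate partition. The laws of $\gamma$ and $\gamma'$ are invariant under conjugation. Hence the operator that sends $\varphi\in L^2(S_N)$ to $\E\varphi(\cdot\,\gamma)-\E\varphi(\cdot\,\gamma')$ acts on the $\lambda$-isotypic component as the scalar
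\[
\theta_\lambda=\{\chi_\lambda(\gamma)-\E\chi_\lambda(\gamma')\}/d_\lambda .
\]
These components are orthogonal, and indicator functions have norm at most one. In view of (\ref{dense.eq}), it is enough to show that $|\theta_\lambda|\le3\sqrt N2^{-k/2}$ for every $\lambda$.

Suppose that $\lambda_1\ge N-k$. By the triangularity in Young's rule, $\chi_\lambda$ is a linear combination of the permutation characters on tabloids of shapes $\mu$ with $\mu_1\ge N-k$. A permutation with no short cycle fixes no such tabloid unless $\mu=(N)$. So $\chi_\lambda$ is constant on $\calD$, and $\theta_\lambda=0$. The same holds if $\lambda_1'\ge N-k$, because $\chi_\lambda$ and $\chi_{\lambda'}$ agree on even permutations.

For the remaining $\lambda$, we claim that $d_\lambda\ge2^k$. Since $d_\lambda=d_{\lambda'}$, we may assume $\lambda_1\ge\lambda_1'$, and then $\lambda_1\ge\sqrt N\ge2k$. The diagram of $\lambda$ therefore contains a diagram $\mu$ with $2k$ cells in the first row and $k$ cells below it. Put $1,\ldots,k$ at the start of the first row. Any $k$ of the other $2k$ numbers can then fill the lower cells of a standard tableau. Thus $d_\lambda\ge d_\mu\ge\binom{2k}k\ge2^k$.

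The bound of \citet{fomin} states that, for a permutation $\gamma$ with $a$ cycles of length $q$,
\[
|\chi_\lambda(\gamma)|\le a!\,q^a\,(N!)^{-1/q}\,d_\lambda^{1/q}.
\]
As $a!\le e\sqrt a(a/e)^a$ and $N!\ge(N/e)^N$, this is at most $e\sqrt a\,d_\lambda^{1/2}$. The mean square of $\chi_\lambda$ over $S_N$ is one, so the Cauchy--Schwarz inequality gives $|\E\chi_\lambda(\gamma')|\le\sqrt{12k}$. Since $a\le N/3$ and $12k\le3N/2$, we obtain
\[
|\theta_\lambda|\le(e\sqrt a+\sqrt{12k})\,2^{-k/2}\le3\sqrt N\,2^{-k/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{coset.thm}]
Note that $\ell\ge\log3>1$. We may assume $r\ge\max(2d,\ell)$, because otherwise the right side of (\ref{coset.eq}) exceeds one once $C\ge2d$. Let $f$ be the measure of $\calF$ and put $k=\lceil3(d+3)\ell\rceil$. Then
\begin{equation}\label{theta.eq}
3\sqrt n\,2^{-k/2}\le e^{-\ell}n^{-d}\le fn^{-d},
\end{equation}
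and $4k^2\le q$ if $C$ is large enough.

For $S\subset[r]$ with $|S|=j<d$, let $U_S$ be the union of $U_0$ and the blocks $U_u$, $u\in S$. It is a uniformly random set of a fixed size, and this size is at most $dq\le dn/r\le n/2$. Define
\[
G_S=\{f_{U_S}(\pi)\le7^{j+1}n^jf\},\qquad G=\bigcap_{|S|<d}G_S .
\]
By Lemma~\ref{expose.lem},
\begin{equation}\label{bad.eq}
\Pr(G^c\mid\pi\in\calF)\le\sum_{j<d}r^j(4d\ell/r)^{j+1}\le d(4d\ell)^d/r .
\end{equation}

Fix $s\in\Z_q^r$ whose set of zero coordinates is $S$, with $|S|=j<d$. Condition on the set $U_S$ and on the restriction of $\pi$ to it. This determines whether $G_S$ holds. The shift $\gamma_s$ fixes $U_S$ pointwise. Because $q$ is prime, it has $r-j$ cycles of length $q$ on the complement of $U_S$. That complement is ordered uniformly at random, so $\gamma_s$ is uniform among such permutations. It is independent of the rest of $\pi$, which is a uniform bijection.

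Define $p_U$ from $\calE$ as $f_U$ was defined from $\calF$. Lemma~\ref{mix.lem} with $N=(r-j)q$, together with (\ref{theta.eq}), bounds the conditional probability of $\{\pi\in\calF,\ \pi\gamma_s\in\calE\}$ by
\[
12k\,f_{U_S}(\pi)\,p_{U_S}(\pi)+fn^{-d}.
\]
Multiply by the indicator of $G_S$, take expectations using $\E p_{U_S}(\pi)=p$, and divide by $f$. This gives
\begin{equation}\label{one.eq}
\Pr(G_S,\ \pi\gamma_s\in\calE\mid\pi\in\calF)\le84k(7n)^jp+n^{-d}.
\end{equation}

A uniform $s$ has at least $j$ zero coordinates with probability at most $(r/q)^j$. Use (\ref{one.eq}) when there are fewer than $d$ zeros, and the trivial bound one otherwise. Averaging over $s$ yields
\[
\E\{\rho(\pi)1_G\mid\pi\in\calF\}\le(r/q)^d+\sum_{j<d}(r/q)^j\{84k(7n)^jp+n^{-d}\}.
\]
Here $r/q\le2r^2/n$ and $k=\calO(r)$, so the right side is at most $Cr^{2d}(p+n^{-d})$ for a suitable $C$. Markov's inequality and (\ref{bad.eq}) now give (\ref{coset.eq}).
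\end{proof}

\begin{proof}[Proof of Theorem~\ref{sim.thm}]
If $n<2Cr_0\ell^2$, the output is exact and the cost is $\calO(mn^d)=\calO(m\ell^{d(d+2)})$, which is within the stated bound. Assume from now on that $n\ge2Cr_0\ell^2$. Call a positive integer $M$ \emph{admissible} if $Mp\le1/\Lambda$ and $M\le n^d/\Lambda$.

\emph{Step 1: almost every permutation is often alone.}
Let $M$ be admissible and let $b=MJ$. Then
\begin{equation}\label{b.eq}
Cr^{2d}\,b\,(p+n^{-d})\le1/64 .
\end{equation}
Let $a(\pi)$ be the probability that a list of $b-1$ companions of $\pi$ misses $\calE$. It is the average of $\{1-\rho(\pi)\}^{b-1}$ over the blocks. We claim that the nonrandom set $\calF=\{\pi:a(\pi)<1/2\}$ has measure less than $e^{-\ell}$.

If not, apply Theorem~\ref{coset.thm} with $x=1/(8b)$. By (\ref{b.eq}) and $r\ge8C\ell^d$, we get $\Pr\{\rho(\pi)>x\mid\pi\in\calF\}\le1/4$. Hence the mean of $a$ over $\calF$ is at least $(3/4)(7/8)>1/2$. This contradicts the definition of $\calF$.

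\emph{Step 2: the law of a proposal.}
Let $\pi_0\gamma_{s^1},\ldots,\pi_0\gamma_{s^b}$ be the first list drawn by $\Propose(M)$. For each $i$, the permutation $\pi_0\gamma_{s^i}$ is uniform and independent of the blocks and of the shifts. The differences $s^j-s^i$, $j\ne i$, are independent and uniform. So, given the $i$th member, the other members are distributed as $b-1$ companions of it. It follows that a given $\pi\in\calE$ is returned with probability
\[
\frac b{n!}\,a(\pi)\cdot\frac1J\sum_{j=0}^{J-1}\{1-a(\pi)\}^j=\frac M{n!}\big[1-\{1-a(\pi)\}^J\big].
\]
Define the \emph{ideal proposal} to return each $\pi\in\calE$ with probability $M/n!$, and nothing otherwise. This is a probability law because $Mp\le1$. By Step~1, its total variation distance from the law of $\Propose(M)$ is
\begin{equation}\label{tv.eq}
\frac M{n!}\sum_{\pi\in\calE}\{1-a(\pi)\}^J\le M(e^{-\ell}+2^{-J})\le2Me^{-\ell}.
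\end{equation}

\emph{Step 3: the law of the first exceedance.}
Suppose that $\First$ uses ideal proposals. We claim that, for admissible $M$, it returns $(j,\pi)$ with probability $(1-p)^{j-1}/n!$ for each $j\in[M]$ and $\pi\in\calE$, and hence returns nothing with probability $(1-p)^M$. Indeed, the proposal equals $\pi$ and $I$ equals $j$ with probability $1/n!$. By induction on $M$, the recursive call then returns nothing with probability $(1-p)^{j-1}$.

This is exactly the law of the first exceedance among $M$ independent uniform permutations. A run of $\First(M)$ makes at most $M$ calls to $\Propose$, all with admissible arguments not exceeding $M$. By (\ref{tv.eq}), the actual law of $\First(M)$ is within $2M^2e^{-\ell}$ of the exact one.

\emph{Step 4: the law of the record.}
Consider the \emph{ideal loop}, in which each call $\First(M)$ is replaced by drawing independent uniform permutations until one lies in $\calE$ or $M$ have been drawn. Its output has the law of $R_{m,h}$. It consists of at most $h$ \emph{runs}, each ending at an exceedance or at $i=m$.

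In a given run, $pv$ exceeds $\ell$ with probability at most $e^{-\ell}$, since $(1-p)^v\le e^{-pv}$. As long as $pv\le\ell$, the value (\ref{step.eq}) is zero or admissible. There are at most $m$ steps, and $M\le m$ in each. Coupling the actual and ideal loops step by step, we find that their outputs differ with probability at most
\[
he^{-\ell}+2m^3e^{-\ell}\le3m^3e^{-\ell}\le\delta .
\]

\emph{Step 5: the cost.}
We have $\Lambda=\calO(\ell^{2d^2+1})$. If $n^d<\Lambda$, every step is a direct evaluation and the cost is $\calO(m\Lambda)$. Otherwise we count the steps according to the term that attains the minimum in (\ref{step.eq}). At most $h$ steps end a run. Among the others:
\begin{itemize}
\item each run has at most $\Lambda\ell+1$ steps with $M=0$;
\item a step with $M=\lfloor v/(\Lambda\ell)\rfloor\ge1$ multiplies $v$ by at least $1+1/(2\Lambda\ell)$, so each run has $\calO(\Lambda\ell^2)$ such steps;
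\item there are at most $2\Lambda m/n^d$ steps with $M=\lfloor n^d/\Lambda\rfloor$ in total.
\end{itemize}
A step with $M=m-i$ always ends a run. The number of steps is therefore always $\calO(h\Lambda\ell^2+\Lambda m/n^d)$.

The argument of each recursive call to $\First$ is uniform on the smaller nonnegative integers. By induction, and whatever the value of $p$, the expected number of calls to $\Propose$ in a step is at most $\sum_{j\le M}1/j=\calO(\ell)$. Each call draws at most $J=\calO(\ell)$ lists. Since $br^d\le Jn^dr^d/\Lambda\le n^d$, Lemma~\ref{table.lem} shows that a list costs $\calO(n^d\ell)$ operations. Given the past, a step thus has expected cost $\calO(n^d\ell^3)$. The total expected cost is $\calO\{\Lambda(hn^d\ell^5+m\ell^3)\}$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lin.thm}]
Here the constants depend on $k$. Take $C=C(k)$ from Theorem~\ref{coset.thm}, and put
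\[
\eta=\varepsilon/6,\qquad p_*=\max(p,n^{-k}),\qquad\ell=\log(n^k/\eta),\qquad r_0=\lceil C\ell^k/\eta\rceil .
\]
If $n<2Cr_0\ell^2$, then $n$ is bounded by a power of $\varepsilon^{-1}\log n$, and ordinary sampling with $\lceil n^k/\varepsilon^2\rceil$ permutations meets both requirements. Otherwise choose $q$ as in Section~\ref{sim.sec}, so that $q\ge C\ell^2$ and $r_0\le r\le2r_0$.

For a uniform $\pi$ and fresh blocks, write $\rho=\rho(\pi)$. Then $\E\rho=p$. Since $\rho$ is the average of the indicator of $\calE$ over a coset and is constant on that coset,
\[
\E(\rho1_{\{\rho>x\}})=\Pr(\pi\in\calE,\ \rho>x).
\]
Take $x=2Cr^{2k}p_*/\eta$. If $p<e^{-\ell}$, the right side is at most $\eta p_*$. If $p\ge e^{-\ell}$, Theorem~\ref{coset.thm} with $d=k$ and $\calF=\calE$ bounds it by $2\eta p$. The remaining part $\rho1_{\{\rho\le x\}}$ has variance at most $xp$. The mean $\bar\rho$ of $R=\lceil2Cr^{2k}/\eta^3\rceil$ independent copies of $\rho$ therefore satisfies
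\[
\E|\bar\rho-p|\le(xp/R)^{1/2}+4\eta p_*\le5\eta p_* .
\]
It suffices to compute each copy of $\rho$ to within a factor $1+\eta$, since this adds at most $\eta p$ to the expected error.

By (\ref{table.eq}), $\rho$ is the probability that $\Phi_0(0)+\sum_{u=1}^r\Phi_u(s_u)\ge T_0$, where the $s_u$ are independent and uniform on $\Z_q$. The tables cost $\calO(n\log n)$ operations. Put $\xi=\eta/(2r)$. To \emph{round} a finitely supported law, replace each positive value of its tail function $t\mapsto\Pr(X\ge t)$ by the least number $(1+\xi)^{-j}$, $j=0,1,\ldots$, that is not smaller. The result is the tail function of a probability law, and it lies between the original and $1+\xi$ times the original. These two inequalities are preserved under convolution with any law.

Start from the point mass at $\Phi_0(0)$. For $u=1,\ldots,r$, convolve with the law of $\Phi_u(s_u)$ and round. The final tail at $T_0$ lies between $\rho$ and $(1+\xi)^r\rho\le(1+\eta)\rho$. Every positive tail value that occurs is at least $q^{-r}$, so each rounded law has $\calO(\xi^{-1}r\log q)$ atoms. Each of the $r$ stages sorts $q$ times that many numbers. Since $rq\le n$, and $r$, $R$ and $1/\xi$ are bounded by powers of $\varepsilon^{-1}\log n$, the total cost is as stated.
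\end{proof}

\end{document}
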